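# Consistent Query Answering for Primary Keys on Berge-Acyclic Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data complexity of $\mathsf{CERTAINTY}(Q)$, the problem of deciding whether a fixed Boolean query $Q$ holds in all repairs of a database that may violate its primary keys. Koutris, Ouyang, and Wijsen proved that for rooted tree queries this problem is in **FO**, is **NL**-hard and in **LFP**, or is **coNP**-complete. We strengthen their theorem in two ways. First, we prove a decidable dichotomy between **PTIME** and **coNP**-complete for all unions of Berge-acyclic Boolean conjunctive queries. Self-joins, composite keys, shared key variables, repeated variables, and constants are all allowed. Second, for unions of rooted tree queries, and for a larger class with simple keys, we determine the exact complexity: the problem is in **FO**, **NL**-complete, **PTIME**-complete, or **coNP**-complete. This classification is also decidable, and it takes polynomial time for a single rooted tree query without constants.

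## 1 Introduction

A database violates a primary key if it contains two different tuples of one relation with the same key value. A *repair* keeps exactly one tuple for each key value. In *consistent query answering* (CQA) [ABC99], an answer is accepted only if all repairs agree on it. For a fixed Boolean query $Q$, this gives the following problem.

> **PROBLEM** $\mathsf{CERTAINTY}(Q)$
> **Input:** A database $\mathbf{db}$.
> **Question:** Is $Q$ true in all repairs of $\mathbf{db}$?

The problem belongs to **coNP** whenever $Q$ is first-order. Its study has been guided by a conjecture that has also been considered for unions [Fon15].

**Conjecture 1.1.** *If $q$ is a Boolean conjunctive query, then $\mathsf{CERTAINTY}(q)$ is in* **PTIME** *or* **coNP***-complete.*

The conjecture holds for self-join-free queries [KW17]. In the presence of self-joins, it has been confirmed for several restricted classes, including path queries [KOW21], queries with two atoms [PSS24], and the tree-shaped queries that we describe next.

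The *incidence graph* of a query joins each atom to the variables occurring in it. The query is *Berge-acyclic* if this graph is a forest. The class $\mathsf{Graph_{Berge}BCQ}$ consists of the Berge-acyclic queries that obey three further restrictions:

1. every primary key is a single variable;
2. distinct atoms have distinct key variables; and
3. no atom repeats a variable.

A *rooted tree query* is a connected query of this class in which every variable has at most one non-key occurrence.

**Theorem 1.1** (Koutris, Ouyang, and Wijsen [KOW24]). *If $q$ is a rooted tree query, or more generally a query in $\mathsf{Graph_{Berge}BCQ}$, then $\mathsf{CERTAINTY}(q)$ is in* **FO***, is* **NL***-hard and in least fixpoint logic (***LFP***), or is* **coNP***-complete. The three cases can be told apart in polynomial time.*

This theorem leaves two questions. The first concerns the three restrictions. Its authors explain that their techniques depend on simple keys, and they present the removal of restriction 2 as an open challenge. The second concerns the middle case, where the lower and upper bounds do not match. We answer both questions.

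**Theorem 1.2.** *For every finite union $Q$ of Berge-acyclic Boolean conjunctive queries, with arbitrary primary keys, $\mathsf{CERTAINTY}(Q)$ is in* **PTIME** *or* **coNP***-complete. An algorithm determines the case from $Q$.*

**Theorem 1.3.** *For every finite union $Q$ of queries in $\mathsf{Graph_{Berge}BCQ}$, $\mathsf{CERTAINTY}(Q)$ is in* **FO***,* **NL***-complete,* **PTIME***-complete, or* **coNP***-complete. An algorithm determines the case from $Q$. For a single rooted tree query without constants, polynomial time suffices.*

Completeness for **NL** and **PTIME** refers to logspace reductions. The criteria behind the two theorems are stated in Theorems 4.1 and 8.1.

The setting of Theorem 1.2 contains tractable problems of a kind that Theorem 1.1 does not encounter.

**Example 1.1.** In the manner of [Fon15], let $Q$ be the union of the queries
$$\{E_b(\underline{x,y,z}),\ V(\underline{x},i),\ V(\underline{y},j),\ V(\underline{z},k)\}$$
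over all bits $b,i,j,k$ with $i+j+k\not\equiv b \pmod 2$. Discard every $E_b$-fact that mentions a constant whose $V$-block is empty or offers a value other than $0$ and $1$. A falsifying repair then amounts to a solution of a linear system modulo $2$. Hence $\mathsf{CERTAINTY}(Q)$ is $\oplus\mathbf{L}$-complete. The four classes of Theorem 1.3 therefore do not suffice for Theorem 1.2, unless $\oplus\mathbf{L}$ equals **NL**, **PTIME**, or **coNP**.

We prove Theorem 1.2 with the help of the dichotomy for constraint satisfaction problems (CSPs). There is no immediate translation to a CSP. A block acts as a disjunction of unbounded length, and a constant can be the key of only one block of each relation, so constraints cannot be combined freely. We show that either the disjunctions already cause hardness, or all references from non-key positions can be cut and then restored by a monotone iteration that calls a CSP solver. For Theorem 1.3, the iteration takes values in finite chains, and its complexity can be read from a graph on the intervals of these chains.

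## 2 Related Work

CQA originates with Arenas, Bertossi, and Chomicki [ABC99]. Koutris and Wijsen classified self-join-free conjunctive queries as being in **FO**, **L**-complete, or **coNP**-complete [KW17, KW21]. Results with self-joins cover queries over one binary relation [AKV15], path queries [KOW21], two-atom queries [PSS24], and the queries of Theorem 1.1, which is the result closest to ours. Theorem 1.3 extends the tetrachotomy for path queries of [KOW21]. Figueira et al. [FPSS23] give one fixpoint algorithm for all tractable self-join-free and path queries. Hannula [Han26] studies combined complexity in the self-join-free case.

Fontaine [Fon15] showed that a dichotomy for unions of conjunctive queries implies the dichotomy for conservative CSPs. Lutz and Wolter [LW15] obtained equivalences between CSPs and CQA for unions of hypertree queries under monadic constraints with one variable. Such constraints do not express primary keys.

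Several of our tools adapt known ideas.

- Labeling constants by subtrees of the query is the standard construction of duals of trees; see [NT00, LW15].
- Lemma 5.1 combines the hardness of strong attack cycles [KW17] with the tagging of constants used in the Bridging Lemma of [KOW24].
- Condition $\mathsf{C_{least}}$ is a form of the independence property for disjunctive constraints [CJJK00]. Lemma 7.2 follows the pattern of the necessity results in [BJR02].
- Lemma 7.1 uses a simple form of the random blow-up of Feder and Vardi [FV98].
- The chains of Section 8 generalize the total preorder and the frugal repairs of [KOW24]. Ordered residuals play a similar role in safety games [CFH14].
- A trichotomy between **FO**, **NL**, and **PTIME** governed by branching recursion is known for $\mathcal{EL}$ ontologies [LS22].

## 3 Preliminaries

**Databases and repairs.** Each relation name has an arity and a set of key positions, which we underline. The *key* of an atom consists of its relation name and its symbols at the key positions. A *fact* is an atom without variables, and a *database* is a finite set of facts over the relation names of the query. We write $\mathsf{adom}(\mathbf s)$ for the set of constants in a database $\mathbf s$. A *block* is a maximal nonempty set of facts with the same key. If no fact has a given key, we also say that its block is empty. A database is *consistent* if its blocks are singletons. A *repair* picks one fact from each block.

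**Queries.** A Boolean conjunctive query $q$ is a finite set of atoms. A *match* of $q$ in $\mathbf s$ is a valuation $\theta$ with $\theta(q)\subseteq\mathbf s$. The *components* of $q$ are those of its incidence graph. A union $Q$ is a finite set of such queries, called *disjuncts*, with pairwise disjoint variables. A database *avoids* $Q$ if no disjunct has a match in it. We write $n$ for the total number of atoms of $Q$.

**Constants.** We work relative to a finite set $K$ of constants that includes those of the query. Other constants are *ordinary*. Homomorphisms fix $K$ and may move variables and ordinary constants. If $\mathbf s$ maps homomorphically to a database that avoids $Q$, then $\mathbf s$ avoids $Q$.

Let $Z\supseteq K$ be finite. A database is *$Z$-free* if each of its keys contains a constant outside $Z$. A *copy over $Z$* of a database renames the constants outside $Z$ injectively to fresh ones. If $Z$ is not mentioned, then $Z=K$.

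**Rooted queries.** Suppose that a variable, the *root*, is chosen in every component of a nonempty Berge-acyclic query $q$. For an atom $F$, let $\mathsf{top}(F)$ be the variable of $F$ nearest to the root. The other variables of $F$ are its *children*. Let $q_F$ consist of $F$ and all atoms below it. We call $q$ *rooted* if no two atoms have the same key and $\mathsf{top}(F)$ occurs in the key of $F$ for every $F$.

**Labels.** Let $Q$ be a union of rooted queries. A *label* is a set of atoms of $Q$. A variable $x$ *holds* in a label if the label contains every atom whose top is $x$. A *labeling* $h$ maps constants to labels. It *respects* a fact $f$ if, for every atom $F$ and valuation $\theta$ with $\theta(F)=f$,
$$\text{every child } x \text{ of } F \text{ holds in } h(\theta(x))\quad\Longrightarrow\quad F\in h(\theta(\mathsf{top}(F))).\tag{1}$$
Let $\mathsf{tp}_{\mathbf s}(a)$ be the set of atoms $F$ such that $q_F$ has a match in $\mathbf s$ sending $\mathsf{top}(F)$ to $a$.

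**Lemma 3.1.** *The labeling $\mathsf{tp}_{\mathbf s}$ is the $\subseteq$-least labeling that respects all facts of $\mathbf s$. A component has a match in $\mathbf s$ if and only if its root holds in some $\mathsf{tp}_{\mathbf s}(a)$.*

*Proof.* Subtrees hanging from one variable share only that variable, and subtrees hanging from different children of an atom share no variable. Their matches can therefore be combined. This shows that $\mathsf{tp}_{\mathbf s}$ satisfies (1), and it gives the second claim. Minimality follows by induction on $|q_F|$. ∎

**Constraint satisfaction.** For a finite structure $\Gamma$ with finitely many relations, $\mathsf{CSP}(\Gamma)$ asks whether a conjunction of atomic constraints is satisfiable in $\Gamma$. A *polymorphism* is a homomorphism $\Gamma^k\to\Gamma$. We use the CSP dichotomy with the identity from [Sig10, KMM14].

**Theorem 3.1** (Bulatov [Bul17], Zhuk [Zhu20]). *If $\Gamma$ has a polymorphism $p$ with $p(a,r,e,a)=p(r,a,r,e)$ for all $a,r,e$, then $\mathsf{CSP}(\Gamma)$ is in* **PTIME***. Otherwise it is* **NP***-complete.*

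We also use the **NP**-hardness of *monotone 3SAT*, in which every clause has between one and three literals, all of the same sign.

## 4 The Complexity Classification

Our criteria are stated for an intermediate family of problems.

**Definition 4.1** (Labeling problem). A *labeling problem* $\Lambda=(Q,X,\gamma)$ consists of a union $Q$ of rooted queries, a nonempty set $X$ of roots, and a map $\gamma:K\to A$. Here $A$ is the set of *admissible* labels, those in which no root from $X$ holds. A *solution* of a $K$-free database is a labeling with values in $A$ that extends $\gamma$ and respects at least one fact of every block. The problem $\mathsf{LAB}(\Lambda)$ asks whether a given $K$-free database has a solution.

**Proposition 4.1.** *Given a union $Q$ of Berge-acyclic queries, an algorithm either reports correctly that $\mathsf{CERTAINTY}(Q)$ is* **coNP***-hard, or outputs finitely many labeling problems $\Lambda_i$ with the following properties.*

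1. *Each $\mathsf{LAB}(\Lambda_i)$ has a logspace many-one reduction to the complement of $\mathsf{CERTAINTY}(Q)$.*
2. *Let $\mathcal C$ be* **FO***,* **NL***, or* **PTIME***. If every $\mathsf{LAB}(\Lambda_i)$ is in $\mathcal C$, then so is $\mathsf{CERTAINTY}(Q)$.*
3. *If the disjuncts of $Q$ are in $\mathsf{Graph_{Berge}BCQ}$, then so are those of every $\Lambda_i$.*

The proof is in Section 5. For the rest of this section, fix $\Lambda$ and let all databases be $K$-free. Since (1) is a Horn condition and $A$ is closed under subsets, a consistent database that has a solution has a $\subseteq$-least one.

**Definition 4.2** (Generators and readers). Let $\mathbf s$ be consistent and let $o$ be an ordinary constant.

- The pair $(\mathbf s,o)$ is a *generator* for $t$ if $\mathbf s$ has a solution and its $\subseteq$-least solution labels $o$ by $t$. Let $T$ be the set of labels that have a generator, and fix one generator for each. To *plug* $t\in T$ into a constant is to add a copy of this generator, with $o$ identified with that constant.
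- The pair $(\mathbf s,o)$ is a *reader* if $o$ occurs in exactly one fact, and not in its key. The reader *accepts* $t$ if some solution labels $o$ by $t$.

Let $\mathcal D$ be the family of the sets of labels accepted by readers with at most $n+1$ facts. For $t,t'\in A$, write $t\preceq t'$ if every $D\in\mathcal D$ that contains $t'$ also contains $t$. We compare labelings pointwise. Note that $\emptyset\in T$.

**Lemma 4.1.**

1. *$T$, $\mathcal D$, and $\preceq$ are computable from $\Lambda$.*
2. *If $t\subseteq t'$, then $t\preceq t'$.*
3. *If $t\preceq t'$, then every reader of any size that accepts $t'$ accepts $t$.*
4. *Let $o$ be an ordinary constant that occurs in no key of a database. Plugging $t\in T$ into $o$ permits the same labelings of the other constants of that database as requiring $o$ to have label $t$.*

*Proof.* Start from any labeling of a consistent database and close it under (1). By induction on $|q_F|$, every resulting membership $F\in h(a)$ can be derived using at most $|q_F|$ facts. Thus every $t\in T$ has a generator with at most $n^2$ facts, which gives item 1.

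A constant that occurs in no key appears only in premises of (1). Shrinking its label therefore preserves solutions. This gives item 2. It also gives item 4, because a generator for $t$ forces a label containing $t$ and permits $t$ itself.

For item 3, suppose that a reader accepts $t'$ but not $t$. Take the closure of the labeling with $\gamma$ on $K$, $t$ on $o$, and $\emptyset$ elsewhere. The label of $o$ does not change. So either a root from $X$ comes to hold somewhere, or the label of a constant in $K$ grows. At most $n$ facts cause this. Together with the fact containing $o$, they form a reader that accepts $t'$ but not $t$. Hence $t\not\preceq t'$. ∎

A *shape* $\kappa(u_1,\dots,u_k)$ is a key built from constants of $K$ and variables $u_1,\dots,u_k$, where $k\geq1$ and the variables are numbered by first occurrence. Every key of a $K$-free database can be written uniquely as $\kappa(a_1,\dots,a_k)$ with distinct ordinary constants $a_i$.

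A *flat block* is obtained as follows. Take a block with key $\kappa(a_1,\dots,a_k)$ in which every other ordinary constant occurs in only one fact, and plug a label from $T$ into each of these other constants. Its *relation* is
$$\{(h(a_1),\dots,h(a_k)) : h \text{ is a solution}\}\subseteq A^k.$$
By Lemma 4.1(4), this is the union of the relations given by the individual facts. We can thus compute all such relations for each shape, and fix a flat block for each.

**Definition 4.3** (Template). A *sort* $\sigma$ selects at most one flat-block relation for each shape with $k=1$. Let $A_\sigma$ be the intersection of the selected relations, or $A$ if none is selected. The structure $\Gamma$ has domain $\{(\sigma,t):t\in A_\sigma\}$ and the following relations:

- $\{\sigma\}\times A_\sigma$, for each sort $\sigma$;
- each $D\in\mathcal D$, applied to the label component; and
- each flat-block relation with $k\geq2$, applied to the label components.

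An instance that gives a variable two different sorts is unsatisfiable. In any other instance, the task is to assign admissible labels, using $A_\sigma$ for a variable of sort $\sigma$. We therefore describe and compare solutions by their labels. Consider two decidable conditions on $\Lambda$:

- $\mathsf{C_{least}}$: $\Gamma$ has a binary polymorphism $p$ with $p(d,d')\preceq d$ and $p(d,d')\preceq d'$ for all $d,d'$.
- $\mathsf{C_{csp}}$: $\Gamma$ has a polymorphism as in Theorem 3.1.

**Lemma 4.2.** *$\mathsf{C_{least}}$ holds if and only if every satisfiable instance of $\mathsf{CSP}(\Gamma)$ has a $\preceq$-least solution.*

*Proof.* Given $p$, combine all solutions by repeated application of $p$. Conversely, regard $\Gamma^2$ as an instance. Its solutions are the binary polymorphisms, and a least one lies below both projections. ∎

**Theorem 4.1** (Dichotomy Theorem). *If $\Lambda$ satisfies $\mathsf{C_{least}}$ and $\mathsf{C_{csp}}$, then $\mathsf{LAB}(\Lambda)$ is in* **PTIME***. Otherwise it is* **NP***-complete.*

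Theorem 1.2 follows from Proposition 4.1 and Theorem 4.1. Sections 6 and 7 prove the upper and lower bounds of Theorem 4.1, and Section 8 proves Theorem 1.3.

## 5 From Repairs to Labelings

### 5.1 Rooting the query

A *frame* $\pi$ prescribes the blocks of some keys over $K$. Each prescribed block is empty or consists of one fact over $K$. We also write $\pi$ for the set of prescribed facts. The problem $\mathsf{AVOID}(Q,\pi)$ asks whether a database that obeys $\pi$ has a repair avoiding $Q$.

Starting with the empty frame, apply the first applicable rule below for as long as possible.

**(a)** *An atom $F$ of a disjunct $q$ has no variable in its key.* If $\pi$ does not prescribe this key, split into finitely many cases. The block is either empty or $\{f\}$, where $f$ ranges over the facts with this key up to renaming of ordinary constants. Extend $\pi$ and $K$ accordingly. Now, if some valuation of the variables of $F$ sends $F$ to a prescribed fact, apply it to $q$ and remove that fact from $q$. Otherwise delete $q$.

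**(b)** *Two distinct atoms of a disjunct $q$ have the same key.* Apply their most general unifier to $q$, or delete $q$ if they do not unify.

**(c)** *A disjunct $q$ maps homomorphically to $q'\cup\pi$, where $q'$ is a proper subset of $q$ or another disjunct.* In the first case, replace $q$ by $q'$. In the second case, delete $q'$.

If a disjunct becomes empty, or none remains, the answer is constant and we set that case aside.

Each rewriting preserves the meaning of $Q$ on consistent databases that obey the frame, and it lowers the number of atoms. After a split, each new problem is a restriction of the old one. Conversely, the old problem is solved by trying each fact of the block, or the empty case, and renaming constants.

Rules (a) and (c) clearly preserve Berge-acyclicity. In rule (b), the two atoms share a variable, so together with their variables they form a subtree of the incidence graph. Each remaining piece of the forest meets this subtree in at most one variable. Unification turns the subtree into a star, from which these pieces still hang or become detached. So no cycle arises.

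We end with finitely many pairs $(Q,\pi)$ to which no rule applies. Call them *reduced*.

**Lemma 5.1.** *If $(Q,\pi)$ is reduced and no choice of roots makes a certain disjunct $q$ rooted, then $\mathsf{AVOID}(Q,\pi)$ is* **NP***-hard.*

*Proof.* Call an atom *bad* if its top is not in its key. Choose roots that minimize the number of bad atoms, and let $F$ be bad. Move the root of its component to a key variable of $F$. This makes $F$ good and changes only the tops of atoms between the two roots. By minimality, another atom $G$ on this path becomes bad. Hence the incidence graph has a path $F,z,\dots,z',G$ with $z$ outside the key of $F$ and $z'$ outside the key of $G$. Possibly $z=z'$.

Delete the edges $Fz$ and $Gz'$. Let $q^+$ and $V^+$ be the atoms and variables still connected to $F$. Define $q^-$ and $V^-$ likewise for $G$, and let $q^0$ and $V^0$ be the rest.

Given a monotone 3CNF formula, build a database from $\pi$ and the following facts.

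- For each propositional variable $v$, add $q^0$ with each $x$ replaced by $\langle x,v\rangle$.
- For each positive clause $C$ and each $v$ in $C$, add $q^+$ with $z$ replaced by $\langle z,v\rangle$ and each $x\in V^+$ by $\langle x,C\rangle$.
- Treat negative clauses in the same way, using $q^-$, $z'$, and $V^-$.

The keys of $q$ are distinct and contain variables. So each clause has one block of copies of $F$ or $G$, and all other blocks are singletons. A repair thus lets each clause choose one of its variables. If a positive and a negative clause choose the same variable, then $q$ has a match.

Conversely, let $\mu$ be a match of a disjunct $q'$ in a repair. Erasing second components turns $\mu$ into a homomorphism from $q'$ to $q\cup\pi$. As rule (c) does not apply, $q'=q$ and the image contains all of $q$. The homomorphism is therefore an automorphism of $q$. After composing with its inverse, we may assume that each $\mu(x)$ has first component $x$. The atoms between $z$ and $z'$ force $\mu(z)$ and $\mu(z')$ to have the same second component $v$. The facts $\mu(F)$ and $\mu(G)$ show that clauses of both signs chose $v$.

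Hence some repair avoids $Q$ exactly when the formula is satisfiable. ∎

From now on, $(Q,\pi)$ is reduced and all its disjuncts are rooted.

### 5.2 Saturated databases

The *$Z$-profile* of a database $\mathbf s$ consists of the restriction of $\mathsf{tp}_{\mathbf s}$ to $Z$ and the set of components that have a match in $\mathbf s$. The profile grows with $\mathbf s$, and it determines whether $\mathbf s$ avoids $Q$.

**Lemma 5.2.** *If several databases have the same $Z$-profile and pairwise share only constants of $Z$, then their union has that profile too.*

*Proof.* Their labelings $\mathsf{tp}$ agree on $Z$. They therefore combine into one labeling that respects every fact of the union. Apply Lemma 3.1. ∎

A *$Z$-patch* is a consistent $Z$-free database. It is *small* if it has at most $n$ facts. Whenever a patch is added to a database, its constants outside $Z$ are taken fresh, so it adds no fact to an existing block.

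A consistent database $N$ that avoids $Q$ is *$Z$-saturated* if $N\cup P$ has the same $Z$-profile as $N$ for every $Z$-patch $P$ such that $N\cup P$ avoids $Q$. A new match uses at most $n$ facts, so it suffices to test small patches. Saturation is thus decidable. A $Z$-saturated database is also $K$-saturated.

For a $K$-saturated $N$, let $\Lambda_N=(Q,X,\gamma)$. Here $X$ contains the roots of the components with no match in $N$, and $\gamma$ is the restriction of $\mathsf{tp}_N$ to $K$. The set $X$ is nonempty because $N$ avoids $Q$.

**Lemma 5.3.** *Let $N$ be $K$-saturated, and let $\mathbf{db}$ be $K$-free and share only constants of $K$ with $N$. Then $\mathbf{db}\cup N$ has a repair avoiding $Q$ if and only if $\mathbf{db}$ has a solution for $\Lambda_N$.*

*Proof.* The repairs have the form $\mathbf s\cup N$, where $\mathbf s$ is a repair of $\mathbf{db}$ and hence a patch. If $\mathbf s\cup N$ avoids $Q$, then $\mathsf{tp}_{\mathbf s\cup N}$ is a solution by saturation.

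Conversely, let a solution respect all facts of $\mathbf s$. Combined with $\mathsf{tp}_N$, it gives an admissible labeling that respects $\mathbf s\cup N$. By Lemma 3.1, every component with a match in $\mathbf s\cup N$ has one in $N$. ∎

### 5.3 Detaching the constants

Call a fact *anchored* if its key contains only constants of $K$. Given $\mathbf{db}$, let $\mathbf{db}^\circ$ be the set of its other facts. A *selection* $N_0$ picks one fact from each anchored block. Put $Z=K\cup\mathsf{adom}(N_0)$. The sizes of $N_0$ and $Z$ are bounded independently of $\mathbf{db}$.

A *base* for $N_0$ is a $Z$-saturated database $N$ whose set of anchored facts is $N_0$. We associate two databases with it.

- $\widehat N$ is a copy of $N$ over $K$. We denote the renaming by $a\mapsto\widehat a$.
- $H_N$ contains one copy over $Z$ of each small $Z$-patch $P$, up to renaming, for which $N\cup P$ avoids $Q$.

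Replacing $N_0$ by $\widehat N$ disconnects the anchored facts from the ordinary constants of $\mathbf{db}$. The patches in $H_N$ restore the restrictions that are lost in this way.

**Lemma 5.4.** *There is a number $\ell$, computable from $Q$ and $K$, for which the following are equivalent:*

1. *$\mathbf{db}$ has a repair avoiding $Q$;*
2. *for some selection and some base $N$ for it with at most $\ell$ facts, $\mathbf{db}^\circ\cup H_N\cup\widehat N$ has a repair avoiding $Q$.*

*Proof.* (1 ⟹ 2) Let $\mathbf r$ be such a repair, and let $N_0$ be its set of anchored facts. Add $Z$-patches for as long as this enlarges the profile while still avoiding $Q$. We obtain a $Z$-saturated $\mathbf r^+\supseteq\mathbf r$ with the same anchored facts. Let $N\subseteq\mathbf r^+$ consist of:

- the facts of $N_0$;
- the facts of one witnessing match for each item in the profile of $\mathbf r^+$; and
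- for each small patch $P$, up to renaming, such that $\mathbf r^+\cup P$ satisfies $Q$, the facts of $\mathbf r^+$ used by one match.

The size of $N$ has a computable bound $\ell$, and $N$ has the profile of $\mathbf r^+$. If $P$ is small and $N\cup P$ avoids $Q$, then so does $\mathbf r^+\cup P$. The profile of $N\cup P$ then lies between the equal profiles of $N$ and $\mathbf r^+\cup P$. Thus $N$ is a base.

Apply Lemma 5.2 to $\mathbf r^+$ and the patches of $H_N$, each accompanied by its own copy of $N$ over $Z$. It follows that $\mathbf r^+\cup H_N$ avoids $Q$. The repair $(\mathbf r\setminus N_0)\cup H_N\cup\widehat N$ maps homomorphically to this database by removing hats, so it avoids $Q$ too.

(2 ⟹ 1) Suppose that $\mathbf s\cup H_N\cup\widehat N$ avoids $Q$, where $\mathbf s$ is a repair of $\mathbf{db}^\circ$. Assume for contradiction that a disjunct $q$ has a match $\mu$ in $\mathbf s\cup N_0$.

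Assign levels to the variables of $q$. Roots have level $0$. A child $x$ of $F$ has the level of $\mathsf{top}(F)$, increased by one if $\mu(F)\in N_0$ and $x$ is not in the key of $F$. An atom has the level of its top, which is also the level of all its key variables.

Form $P_j$ from the atoms of level less than $j$. Replace each variable $x$ of level $j$ in them by $\mu(x)$, which lies in $Z$, and replace the other variables by distinct fresh constants. All key variables become fresh constants, and the keys of $q$ are distinct. Hence $P_j$ is a small $Z$-patch.

We claim that $N\cup P_j$ avoids $Q$ for every $j$. This is clear for $P_0=\emptyset$. If it holds for $j$, we may take $P_j\subseteq H_N$. Define a map on the constants of $N\cup P_{j+1}$ as follows.

- A constant $a$ of $N$ goes to $\widehat a$, and $K$ is fixed.
- The fresh constant of a variable of level less than $j$ goes to its counterpart in $P_j$.
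- The fresh constant of a variable $x$ of level $j$ goes to $\mu(x)$.

This sends $N$ to $\widehat N$, and the atoms of level less than $j$ to $P_j$. Let $F$ have level $j$. If $\mu(F)\in\mathbf s$, then all its variables have level $j$, and its image is $\mu(F)$. If $\mu(F)\in N_0$, then $\mu$ sends its key variables into $K$, and its other variables have level $j+1$. Its image is then $\widehat{\mu(F)}\in\widehat N$. We have a homomorphism to $\mathbf s\cup H_N\cup\widehat N$, which proves the claim for $j+1$.

For large $j$, however, $P_j$ is $q$ with its variables replaced by fresh constants. This is a contradiction. ∎

*Proof of Proposition 4.1.* Compute the reduced pairs. If Lemma 5.1 applies to one of them, report hardness. Otherwise, for each pair $(Q,\pi)$, output $\Lambda_N$ for every $K$-saturated $N$, up to renaming, that obeys $\pi$ and has at most $\ell$ facts.

Item 1 follows from Lemma 5.3, by adding a copy of $N$ to the input.

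For item 2, apply Lemma 5.4. Each $\widehat N$ is $K$-saturated and obeys $\pi$. By Lemma 5.3, it remains to test $\mathbf{db}^\circ\cup H_N$ for $\mathsf{LAB}(\Lambda_{\widehat N})$. Including the splits of rule (a), the whole reduction chooses boundedly many constants and distinguishes finitely many cases. In each case it deletes a first-order definable set of facts and inserts a fixed set of facts over $K$, the chosen constants, and fresh constants. **FO**, **NL**, and **PTIME** are closed under these operations and under complement.

For item 3, only rule (c) can apply, and it passes to subqueries. ∎

## 6 Complexity Upper Bounds

Fix $\Lambda$ and a $K$-free database $\mathbf{db}$, and let $V$ be its set of ordinary constants. For every fact $f$ and every $a\in V$ that occurs in $f$ but not in its key, replace $a$ throughout $f$ by a new constant $o_{f,a}$, called a *hole*. Denote the resulting fact by $f^*$, and extend this notation to sets of facts. Keys are unchanged.

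Let $g:V\to T$, let $h:V\to A$, and let $\mathbf r$ be a repair. Write $g\rhd_{\mathbf r}h$ if we obtain a solution of $\mathbf r^*$ by using $\gamma$ on $K$, $h$ on $V$, and $g(a)$ on each hole $o_{f,a}$. Write $g\rhd h$ if this holds for some $\mathbf r$. We record three observations.

**(O1)** If $\mathbf{db}$ has a solution, then $h\rhd h$ for some $h:V\to T$. Indeed, take the $\subseteq$-least solution of a repair that has a solution.

**(O2)** If $g\rhd_{\mathbf r}h$, then $g\rhd_{\mathbf r}h'$ for some $h'\subseteq h$ with values in $T$. Indeed, plug the labels given by $g$ into the holes of $\mathbf r^*$, take the $\subseteq$-least solution, and use Lemma 4.1(4).

**(O3)** The maps $h$ with $g\rhd h$ are the solutions of an instance $I(g)$ of $\mathsf{CSP}(\Gamma)$ that is computable in polynomial time. Indeed, plugging turns each block of $\mathbf{db}^*$ into a flat block. The blocks whose key has $a$ as its only ordinary constant determine the sort of $a$. Every other block gives one constraint.

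**Lemma 6.1.** *Let $g,g':V\to T$ satisfy $g'\preceq g$. If $g\rhd_{\mathbf r}h$, then $g'\rhd_{\mathbf r}h'$ for some $h':V\to T$ with $h'\preceq h$.*

*Proof.* For each $a\in V$ and each $D\in\mathcal D$ containing $h(a)$, add to $\mathbf r^*$ a copy of a reader for $D$, with its distinguished constant identified with $a$. The keys of these copies contain fresh constants, so the result is consistent. It has a solution that labels the holes according to $g$.

Change the labels of the holes from $g$ to $g'$, one hole at a time. At each step, plugging the current labels into all other holes produces a reader. This reader accepts the old label, and so it accepts the new one by Lemma 4.1(3). Thus a solution exists after every step.

In the final solution, the label of $a$ belongs to every $D\in\mathcal D$ that contains $h(a)$. So it is $\preceq h(a)$. Now apply (O2). ∎

**Proposition 6.1.** *If $\Lambda$ satisfies $\mathsf{C_{least}}$, then $\mathsf{LAB}(\Lambda)$ can be solved in polynomial time with an oracle for $\mathsf{CSP}(\Gamma)$.*

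*Proof.* Set $g_0(a)=\emptyset$ for all $a$. For $i=0,1,\dots$, do the following.

1. If $I(g_i)$ is unsatisfiable, reject.
2. For each $a\in V$, let $g_{i+1}(a)$ be a $\preceq$-least $t\in T$ for which $I(g_i)\wedge\bigwedge_{D\in\mathcal D,\ t\in D}D(a)$ is satisfiable.
3. If $g_{i+1}\preceq g_i$, accept.

By Lemma 4.2 and (O2), a satisfiable $I(g_i)$ has a $\preceq$-least solution $h$ with values in $T$. The test in step 2 succeeds exactly when $h(a)\preceq t$. So $g_{i+1}$ is well defined, and $g_{i+1}\preceq h\preceq g_{i+1}$.

*Termination.* We have $g_0\preceq g_1$. If $g_{i-1}\preceq g_i$, then Lemma 6.1 gives a solution of $I(g_{i-1})$ below $g_{i+1}$. Hence $g_i\preceq g_{i+1}$. Every round that does not stop strictly increases some coordinate, so there are at most $|V|\cdot|T|+1$ rounds.

*Completeness.* Suppose that $\mathbf{db}$ has a solution, and take $h^\star\rhd h^\star$ from (O1). Clearly $g_0\preceq h^\star$. If $g_i\preceq h^\star$, then Lemma 6.1 gives a solution of $I(g_i)$ below $h^\star$. So the algorithm does not reject, and $g_{i+1}\preceq h^\star$.

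*Soundness.* If the algorithm accepts, there are $g$, $h$, and $\mathbf r$ with $g\rhd_{\mathbf r}h$ and $h\preceq g$. Repeated application of Lemma 6.1 gives maps $h_j:V\to T$, all $\preceq g$, with
$$g=h_0\rhd_{\mathbf r}h_1\rhd_{\mathbf r}h_2\rhd_{\mathbf r}\cdots.$$
Extend them by $\gamma$, and set
$$h_\infty(a)=\{F : F\in h_j(a)\text{ for all sufficiently large }j\}.$$
These labels are admissible, since $A$ is closed under subsets.

Let $\theta(F)=f\in\mathbf r$, and suppose that each child $x$ of $F$ holds in $h_\infty(\theta(x))$. For all large $j$, it then holds in both $h_j(\theta(x))$ and $h_{j+1}(\theta(x))$. Condition (1) for $f^*$ gives $F\in h_{j+1}(\theta(\mathsf{top}(F)))$ for all large $j$. Thus $h_\infty$ respects every fact of $\mathbf r$, and it is a solution of $\mathbf{db}$. ∎

With Theorem 3.1, this proves the upper bound of Theorem 4.1. If all keys have a single position, then $\Gamma$ has only unary relations and the oracle is trivial.

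## 7 Complexity Lower Bounds

Let $\Gamma^+$ extend $\Gamma$ by one ternary relation $D^\vee$ for each $D\in\mathcal D$. It holds when at least one of the three labels lies in $D$.

**Lemma 7.1.** *$\mathsf{CSP}(\Gamma^+)$ has a polynomial-time many-one reduction to $\mathsf{LAB}(\Lambda)$.*

*Proof.* If some variable has two different sorts, output a fixed database without a solution. One is obtained from a component with root in $X$ by replacing its variables with fresh constants. Assume now that each variable has at most one sort.

We first prevent different constraints from competing for one key. Let $d=|A|$, and let $M\geq2$ bound the number of relations of $\Gamma^+$. For each arity $k\geq2$ that occurs, color the tuples in $\{1,\dots,m\}^k$ with pairwise distinct entries by the $k$-ary relations. We require every product of $k$ sets of size at least $m/d$ to contain tuples of all colors. For $m>dk$, a uniformly random coloring fails with probability at most
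$$M\,2^{km}\,(1-1/M)^{(m/d-k)^k}.$$
This tends to $0$ because $k\geq2$. Fix a suitable $m$ and suitable colorings. They depend only on $\Lambda$.

Replace each variable $v$ by copies $(v,1),\dots,(v,m)$, which inherit its unary constraints. Replace each constraint $\rho(v_1,\dots,v_k)$ with $k\geq2$ by the constraints $\rho((v_1,i_1),\dots,(v_k,i_k))$, one for each tuple $(i_1,\dots,i_k)$ of color $\rho$.

A solution of the old instance gives one of the new instance. Conversely, assign to $v$ a label taken by at least $m/d$ of its copies. The coloring ensures that every old constraint is satisfied. In the new instance, no constraint repeats a variable, and distinct constraints of arity at least two have distinct tuples of variables.

Now treat the variables as ordinary constants, and replace the constraints by gadgets whose other ordinary constants are fresh.

- A sort constraint becomes the flat blocks selected by that sort.
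- A flat-block relation becomes its flat block.
- $D(v)$ becomes a reader $(\mathbf s,o)$ for $D$, with $o$ replaced by $v$.
- $D^\vee(v_1,v_2,v_3)$ becomes such a reader in which the fact containing $o$ is replaced by three facts, with $v_1$, $v_2$, and $v_3$ in place of $o$.

The three facts in the last gadget form one block. Thus every gadget permits exactly the labels allowed by its constraint. Different gadgets share no block: the key of a flat block determines its shape and its tuple of variables, and all other keys contain fresh constants. So the database has a solution exactly when the instance does. ∎

**Lemma 7.2.** *If $\Lambda$ violates $\mathsf{C_{least}}$, then $\mathsf{CSP}(\Gamma^+)$ is* **NP***-hard.*

*Proof.* By Lemma 4.2, some satisfiable instance $I$ has no least solution. Let $\Sigma$ be the set of constraints $D(v)$, with $D\in\mathcal D$ and $v$ a variable of $I$, for which $I\wedge D(v)$ is satisfiable. A solution of $I\wedge\Sigma$ would be least, so there is none.

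A minimal subset of $\Sigma$ that is unsatisfiable together with $I$ has at least two members, say $D(v)$ and $D'(w)$. Add its other members to $I$, obtaining $J$. Then $J$ is satisfiable with either of $D(v)$ and $D'(w)$, but not with both.

Given a monotone 3CNF formula, take a disjoint copy of $J$ for each propositional variable $x$, with distinguished variables $v_x$ and $w_x$. For a positive clause on $x,y,z$, add $D^\vee(v_x,v_y,v_z)$. For a negative clause, add $D'^{\vee}(w_x,w_y,w_z)$. Shorter clauses repeat a variable.

A satisfying assignment gives a solution: satisfy $D(v_x)$ for true $x$ and $D'(w_x)$ for false $x$. Conversely, given a solution, make $x$ true exactly when $D(v_x)$ holds. This satisfies every clause. ∎

If $\mathsf{C_{csp}}$ fails, then already $\mathsf{CSP}(\Gamma)$ is **NP**-hard by Theorem 3.1. In either case, Lemma 7.1 transfers the hardness to $\mathsf{LAB}(\Lambda)$, which is clearly in **NP**. This completes the proofs of Theorems 4.1 and 1.2.

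## 8 Refining the Dichotomy

In this section, the key of every relation is its first position.

### 8.1 Chain systems

Suppose that each relation name $R$ is given a finite linear order $W_R$, with least element $0$ and greatest element $\top_R$. The symbol $\infty$ lies above all these elements.

An *argument* for a relation of arity $m+1$ is a tuple $\alpha=(\alpha_1,\dots,\alpha_m)$ in which each $\alpha_i$ belongs to $K$ or to $\prod_S W_S$. Its *coordinates* are the pairs $e=(i,S)$ with $\alpha_i\notin K$. We write $\alpha(e)\in W_S$ for the entry at $e$, and $\alpha[e\leftarrow b]$ for the result of changing it to $b$.

**Definition 8.1** (Chain system). A *chain system* $\mathcal S$ consists of such orders and of maps $\Phi_R$ from arguments to $W_R\cup\{\infty\}$ that are monotone in every coordinate. A *step* is a map $b\mapsto\Phi_R(\alpha[e\leftarrow b])$, extended by $\infty\mapsto\infty$. We require:

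- **(Gen)** Every element of every $W_R$ is obtained from the zeros by finitely many applications of the maps $\Phi_S$.
- **(Sep)** If $a<b$ in $W_R$, then some composition of steps sends $b$, but not $a$, to $\infty$.

An *assignment* $\nu$ gives an element $\nu(c,R)\in W_R$ for every ordinary constant $c$ and every $R$. A fact $f=R(\underline c,d_1,\dots,d_m)$ then has an argument $\nu(f)$, obtained by replacing each ordinary $d_i$ with $(\nu(d_i,S))_S$. A $K$-free database is *feasible* if, for some $\nu$, every nonempty block $R(\underline c,*)$ has a fact $f$ with $\Phi_R(\nu(f))\leq\nu(c,R)$. We denote this decision problem by $\mathsf{FEAS}(\mathcal S)$.

**Definition 8.2** (Interval graph). An *interval* is a triple $I=(R,a,b)$ with $a<b$ in $W_R$. A *rule* for $I$ consists of an argument $\alpha$, a set $E$ of its coordinates, and elements $b_e\in W_S$ for $e=(i,S)\in E$, such that
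$$\Phi_R(\alpha)=a\qquad\text{and}\qquad\Phi_R(\alpha[e\leftarrow b_e])\geq b\ \text{ for all }e\in E.$$
The *input* of the rule at $e=(i,S)\in E$ is the interval $(S,\alpha(e),b_e)$. The *interval graph* has an edge from $I$ to every input of every rule for $I$. A *fork* is a rule for some $I$ with two distinct coordinates in $E$ whose inputs both have a path, possibly empty, to $I$.

**Theorem 8.1.** *$\mathsf{FEAS}(\mathcal S)$ is in* **FO** *if the interval graph is acyclic. It is* **NL***-complete if there is a cycle but no fork, and* **PTIME***-complete if there is a fork.*

*Proof.* Let $\nu_0$ be identically $0$. Put $\nu_{j+1}(c,R)=0$ if $R(\underline c,*)$ is empty, and otherwise
$$\nu_{j+1}(c,R)=\min\bigl(\{\top_R\}\cup\{\Phi_R(\nu_j(f)):f\in R(\underline c,*)\}\bigr).$$
This sequence increases and reaches a limit $\nu_\infty$ after $O(|\mathbf{db}|)$ rounds. Every assignment that witnesses feasibility lies above it. Therefore
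$$\mathbf{db}\text{ is feasible}\iff\text{every nonempty block has a fact } f \text{ with }\Phi_R(\nu_\infty(f))\neq\infty.\tag{2}$$
In particular, the problem is in **PTIME**.

*Upper bounds.* Call a rule *full* if $\alpha(e)$ is the greatest element of its chain for every $e\notin E$. A tuple $\vec d$ *fits* $\alpha$ if $d_i=\alpha_i$ whenever one of the two lies in $K$. For $I=(R,a,b)$, let $\mathsf{Low}_I^j(c)$ hold in the following cases:

- $j=0$, or $R(\underline c,*)$ is empty; or
- there are a full rule for $I$ and a fact $R(\underline c,\vec d)$ such that $\vec d$ fits $\alpha$, and $\mathsf{Low}_J^{j-1}(d_i)$ holds for each $(i,S)\in E$, where $J$ is the input at $(i,S)$.

By induction and monotonicity, $\mathsf{Low}^j_{(R,a,b)}(c)$ implies $\nu_j(c,R)\leq a$. We claim that for $b\in W_R$,
$$\nu_j(c,R)<b\iff\mathsf{Low}^j_{(R,a,b)}(c)\text{ for some }a<b.\tag{3}$$

It remains to prove the forward direction, by induction on $j$. If $j=0$ or the block is empty, take $a=0$. Otherwise, some fact $f=R(\underline c,\vec d)$ has $\Phi_R(\nu_{j-1}(f))<b$.

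A *threshold* for a coordinate $e=(i,S)$ is an element $\beta\in W_S\cup\{\infty\}$ with $\beta>\nu_{j-1}(d_i,S)$. For finite $\beta$, the induction hypothesis provides $a_e(\beta)<\beta$ such that $\mathsf{Low}^{j-1}_{(S,a_e(\beta),\beta)}(d_i)$ holds. Put $a_e(\infty)=\top_S$.

Choose a coordinatewise maximal tuple $(b_e)_e$ of thresholds such that the argument $\alpha$ that $\vec d$ fits, with entries $a_e(b_e)$, satisfies $\Phi_R(\alpha)<b$. Such a tuple exists, because the least thresholds give $\alpha\leq\nu_{j-1}(f)$. Let $E=\{e:b_e\neq\infty\}$.

For $e\in E$, let $\beta$ be the next threshold after $b_e$. Then $a_e(\beta)\leq b_e$, and maximality gives
$$\Phi_R(\alpha[e\leftarrow b_e])\geq\Phi_R(\alpha[e\leftarrow a_e(\beta)])\geq b.$$
We have found a full rule for $(R,\Phi_R(\alpha),b)$ whose inputs satisfy the required predicates. This proves (3).

If the graph is acyclic, then $\mathsf{Low}^j_I$ is independent of $j$ once $j$ exceeds the length of a longest path. Its definition then unfolds into a first-order formula. By (2) and (3), feasibility is in **FO**.

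Suppose that there is no fork. Then every rule for $I$ has at most one coordinate whose input lies in the strongly connected component of $I$. To verify $\mathsf{Low}^j_I(c)$, guess the fact and the rule. Verify the inputs in other components by subroutine calls, and continue with the remaining input without keeping the current call. The nesting depth is at most the number of components, and each call stores $O(\log|\mathbf{db}|)$ bits. So these predicates are in **NL** for polynomially bounded $j$. By (2), (3), and the closure of **NL** under complement, feasibility is in **NL**.

*Lower bounds.* An *$R$-wire* is a set of tuples for the non-key positions of $R$. To *install* it at a constant $c$ is to make it the block $R(\underline c,*)$. We build databases from the bottom up and install wires only at fresh constants. The *value* $\nu_\infty(c,R)$ of a wire then does not depend on $c$, and later additions do not change it.

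A wire is *safe* if it is empty or has a tuple on which $\Phi_R$ is finite. By (Gen), each $a\in W_R$ is the value of a fixed safe wire built over safe wires. This wire is empty if $a=0$, and it has one tuple otherwise. For $I=(R,a,b)$, a safe wire of value $a$ or $b$ *encodes* the bit $0$ or $1$, respectively, *in $I$*.

Suppose that we have a rule for $I$ and wires encoding bits in its inputs. Create a tuple $\vec d$ that fits $\alpha$, using fresh constants outside $K$. For each coordinate $e=(i,S)$, install at $d_i$ the given wire if $e\in E$, and a fixed wire of value $\alpha(e)$ otherwise. Let the output wire consist of $\vec d$ and the tuple of a fixed wire of value $b$.

The output is safe and nonempty. Its value is $a$ if all input bits are $0$, and $b$ otherwise. So it encodes their disjunction. This has three consequences.

- Shrinking $E$ to one coordinate transfers a bit backwards along an edge. A bit in $I$ can thus be transferred to every interval that has a path to $I$.
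- If $I$ has a fork, we can compute the disjunction of two bits in $I$.
- If $I$ lies on a cycle, we can compute the conjunction of two bits in $I$. Passing a bit around the cycle gives a nonempty wire with at most two tuples, and the union of two nonempty wires has the minimum of their values. We pass the union around the cycle once more.

Each gate needs a constant number of facts, and a wire can be installed any number of times. Hence circuits can be translated in logarithmic space.

Finally, take a composition of steps from (Sep) for $a<b$, and apply it to the output wire. Implement each step as above, but without the extra tuple, and install the last wire at a fresh constant. By (2), the database is feasible exactly when the output bit is $0$.

A fork thus gives a reduction from the monotone circuit value problem to the complement of $\mathsf{FEAS}(\mathcal S)$, which proves **PTIME**-hardness. A cycle lets us simulate circuits with conjunctions only. Such a circuit outputs $0$ exactly when a $0$-input is reachable from its output. This is reachability in an acyclic directed graph, which is **NL**-hard. ∎

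### 8.2 From queries to chain systems

**Lemma 8.1.** *Let $\Lambda$ satisfy $\mathsf{C_{least}}$, and let its disjuncts belong to $\mathsf{Graph_{Berge}BCQ}$. Then one can compute a chain system $\mathcal S$ with $\mathsf{LAB}(\Lambda)=\mathsf{FEAS}(\mathcal S)$.*

*Proof.* Each variable is the top of at most one atom. So a variable holds in $t\cup t'$ exactly when it holds in $t$ or in $t'$. Likewise, $t\cup t'$ is admissible exactly when both $t$ and $t'$ are.

Let $\alpha$ be a tuple of labels and constants of $K$. Define $\varphi_R(\alpha)$ as the set of atoms $R(\underline x,y_1,\dots,y_m)$ of $Q$ in which each $y_i$ is either the constant $\alpha_i$ or a variable that holds in $\alpha_i$. If $\alpha_i\in K$, the latter means that it holds in $\gamma(\alpha_i)$. No atom repeats a variable. Hence a labeling $h$ extending $\gamma$ respects $R(\underline c,\vec d)$ exactly when $\varphi_R(\alpha)\subseteq h(c)$, where $\alpha$ is $\vec d$ with its ordinary constants replaced by their labels.

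Let $(U_R)_R$ be the least family with the following property. The set $U_R$ contains $\emptyset$ and every admissible $\varphi_R(\alpha)$ in which each label $\alpha_i$ has the form $\bigcup_S t_S$ with $t_S\in U_S$. We regard the $t_S$ as the coordinates of $\alpha$.

By induction, each nonempty $t\in U_R$ has a tree-shaped generator whose distinguished constant occurs only as the key of one $R$-fact. Merging such generators at their distinguished constants shows that each union $\bigcup_S t_S$ lies in $T$.

Define steps from the maps $\varphi_R$, replacing inadmissible results by $\infty$. For $t,t'\in U_S$, write $t\leq t'$ if every composition of steps that sends $t$ to $\infty$ also sends $t'$ to $\infty$. This preorder is computable, because the compositions form a finite set of maps. Every step preserves it.

*Claim 1: $\preceq$ is total on $U_S$.* The empty label is least, so let $t=\varphi_S(\alpha)$ and $t'=\varphi_S(\alpha')$. The flat block with one fact for $\alpha$ and one for $\alpha'$ has the relation
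$$\{u\in A:t\subseteq u\text{ or }t'\subseteq u\}.$$
Apply Lemma 4.2 to a single variable whose sort selects just this relation. We get a $\preceq$-least element $u$. If, say, $t\subseteq u$, then $t\preceq u\preceq t'$.

*Claim 2: $t\preceq t'$ implies $t\leq t'$.* Suppose that a composition sends $t$, but not $t'$, to $\infty$. Its first step reads $t\cup w$ at some position, where $w$ is the union of the fixed coordinates at that position.

For any label $u$, consider the sequence of labels computed by the successive maps $\varphi_R$ when this position carries $u$. Each $\varphi_R$ distributes over unions in a single position. So the sequence for $t\cup w$ is the termwise union of those for $t$ and for $w$. The sequences for $w$ and for $t'$ are admissible throughout, because the sequence for $t'\cup w$ is. Hence the sequence for $t$ contains an inadmissible label.

Now write one fact per step. The first fact has a fresh constant $o$ at the position in question. Each fact has a fresh key, which is placed at the relevant position of the next fact. Add tree-shaped generators for all fixed coordinates except those in $w$. The result is a reader that accepts $t'$ but not $t$. By Lemma 4.1(3), $t\not\preceq t'$.

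By the two claims, $\leq$ is total and has $\emptyset$ as a least element. Let $W_R$ be the chain of its equivalence classes on $U_R$. Changing one coordinate at a time shows that $\varphi_R$ induces a well-defined monotone map $\Phi_R$. Conditions (Gen) and (Sep) hold by construction.

It remains to compare the two problems. For a repair $\mathbf r$, start with empty labels on the ordinary constants and iterate the maps $\varphi_R$ along its facts. The repair has a solution exactly when all iterates are admissible.

If they are, their $R$-parts lie in $U_R$, and the classes of the limit witness feasibility. Conversely, let $\nu$ witness feasibility, and choose a witnessing fact in each block. By induction, the $R$-part of every iterate at $c$ lies in $U_R$ and has class at most $\nu(c,R)$. So all iterates are admissible. ∎

*Proof of Theorem 1.3.* Apply Proposition 4.1. If it reports hardness, or if some $\Lambda_i$ violates $\mathsf{C_{least}}$, then $\mathsf{CERTAINTY}(Q)$ is **coNP**-complete. Otherwise, Lemma 8.1 and Theorem 8.1 classify each $\mathsf{LAB}(\Lambda_i)$ as being in **FO**, **NL**-complete, or **PTIME**-complete. By items 1 and 2 of Proposition 4.1, $\mathsf{CERTAINTY}(Q)$ has the highest of these complexities, and it is in **FO** if the list is empty. All steps are effective. The polynomial-time claim is Proposition 8.1 below. ∎

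For a rooted tree query $q$ without constants, a chain system can be written down directly. Call the key variable of an $R$-atom an *$R$-node*. Let $q_x$ be the subtree at node $x$, and let $|x|$ be its number of atoms. Let $q[y\leftarrow x]$ be the result of replacing $q_y$ by a fresh copy of $q_x$. Koutris, Ouyang, and Wijsen introduced the following condition.

- $\mathsf C_2$: for all nodes $x,y$ with the same relation name, $q$ maps homomorphically to $q[y\leftarrow x]$ or to $q[x\leftarrow y]$.

They showed that $\mathsf C_2$ can be tested in polynomial time, and that $\mathsf{CERTAINTY}(q)$ is **coNP**-complete when it fails [KOW24].

Define $\mathcal S_q$ by $K=\emptyset$ and
$$W_R=\{0\}\cup\{|x|:x\text{ is a non-root }R\text{-node}\}.$$
A node $x$ with atom $R(\underline x,x_1,\dots,x_m)$ *qualifies* for an argument $\alpha$ of $R$ if $\alpha(i,S)\geq|x_i|$ whenever $x_i$ is an $S$-node. Let $\Phi_R(\alpha)=\infty$ if the root is an $R$-node that qualifies. Otherwise, let $\Phi_R(\alpha)$ be the largest size of a qualifying $R$-node, or $0$ if there is none.

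**Proposition 8.1.** *Let $q$ be a rooted tree query without constants that satisfies $\mathsf C_2$. Then $\mathcal S_q$ is a chain system, and $\mathsf{FEAS}(\mathcal S_q)$ is the complement of $\mathsf{CERTAINTY}(q)$. The existence of a cycle, and of a fork, can be tested in time polynomial in the size of $q$.*

The proof is in Appendix A.

**Example 8.1.** The following queries both fall in the middle case of Theorem 1.1:
$$q_1=\{R(\underline x,y,u),\ R(\underline y,u',z),\ S(\underline z,w)\},\qquad q_2=q_1\cup\{R(\underline w,u'',z'),\ S(\underline{z'},w')\}.$$

For $q_1$, the interval $(R,0,2)$ has a loop through the coordinate $(1,R)$. Its only other input is $(S,0,1)$, which has no rule. So $\mathsf{CERTAINTY}(q_1)$ is **NL**-complete.

For $q_2$, an argument with $\alpha(1,R)=2$ and $\alpha(2,S)=1$ gives a rule for $(R,2,4)$ with inputs $(R,2,4)$ and $(S,1,3)$. The path
$$(S,1,3)\to(R,0,2)\to(R,2,4)$$
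makes this rule a fork. So $\mathsf{CERTAINTY}(q_2)$ is **PTIME**-complete.

### 8.3 Open challenges

Our general decision procedures enumerate large finite objects, and we have not tried to optimize them. In particular, we do not know whether the boundary between **NL** and **PTIME** can be recognized in polynomial time for rooted tree queries with constants. Nor do we classify the tractable cases of Theorem 1.2 further outside the setting of Theorem 1.3. Example 1.1 indicates that such a classification would involve additional complexity classes.

## 9 Conclusion

Consistent query answering under primary keys has a decidable dichotomy between **PTIME** and **coNP**-complete on all unions of Berge-acyclic Boolean conjunctive queries. On the queries of Theorem 1.1 and their unions, it has a decidable tetrachotomy with matching bounds. Both results rest on labeling single constants by subtrees of the query, and they make no claim about queries whose incidence graphs contain cycles.

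## References

[ABC99] M. Arenas, L. Bertossi, and J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.

[AKV15] F. Afrati, P. Kolaitis, and A. Vasilakopoulos. Consistent answers of conjunctive queries on graphs. arXiv:1503.00650, 2015.

[BJR02] M. Broxvall, P. Jonsson, and J. Renz. Disjunctions, independence, refinements. *Artificial Intelligence* 140, 2002.

[Bul17] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[CFH14] T. Colcombet, N. Fijalkow, and F. Horn. Playing safe. *FSTTCS*, 2014.

[CJJK00] D. Cohen, P. Jeavons, P. Jonsson, and M. Koubarakis. Building tractable disjunctive constraints. *J. ACM* 47(5), 2000.

[Fon15] G. Fontaine. Why is it hard to obtain a dichotomy for consistent query answering? *ACM Trans. Comput. Log.* 16(1), 2015.

[FPSS23] D. Figueira, A. Padmanabha, L. Segoufin, and C. Sirangelo. A simple algorithm for consistent query answering under primary keys. *ICDT*, 2023.

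[FV98] T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM J. Comput.* 28(1), 1998.

[Han26] M. Hannula. Getting to the root: a combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.

[KMM14] K. Kearnes, P. Marković, and R. McKenzie. Optimal strong Mal'cev conditions for omitting type 1 in locally finite varieties. *Algebra Universalis* 72, 2014.

[KOW21] P. Koutris, X. Ouyang, and J. Wijsen. Consistent query answering for primary keys on path queries. *PODS*, 2021.

[KOW24] P. Koutris, X. Ouyang, and J. Wijsen. Consistent query answering for primary keys on rooted tree queries. *Proc. ACM Manag. Data* 2(2), 2024. arXiv:2310.19642.

[KW17] P. Koutris and J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.* 42(2), 2017.

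[KW21] P. Koutris and J. Wijsen. Consistent query answering for primary keys in Datalog. *Theory Comput. Syst.* 65, 2021.

[LS22] C. Lutz and L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. *Artificial Intelligence* 308, 2022.

[LW15] C. Lutz and F. Wolter. On the relationship between consistent query answering and constraint satisfaction problems. *ICDT*, 2015.

[NT00] J. Nešetřil and C. Tardif. Duality theorems for finite structures (characterising gaps and good characterisations). *J. Combin. Theory Ser. B* 80, 2000.

[PSS24] A. Padmanabha, L. Segoufin, and C. Sirangelo. A dichotomy in the complexity of consistent query answering for two atom queries with self-join. *Proc. ACM Manag. Data* 2(2), 2024.

[Sig10] M. Siggers. A strong Mal'cev condition for locally finite varieties omitting the unary type. *Algebra Universalis* 64, 2010.

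[Zhu20] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67(5), 2020.

## A Missing Proofs in Section 8

*Proof of Proposition 8.1.* We establish the three assertions in turn.

**$\mathcal S_q$ is a chain system.** Monotonicity is clear. For an $R$-node $x$, put $\alpha^x(i,S)=|x_i|$ if $x_i$ is an $S$-node, and $0$ otherwise. The size of a qualifying node is at most one plus the sum of the entries of the argument. Therefore $\Phi_R(\alpha^x)=|x|$ if $x$ is not the root, while $\Phi_R(\alpha^x)=\infty$ if it is. This gives (Gen).

Lowering a coordinate of $\alpha^x$ gives a finite value below $|x|$. For $a<b=|y|$, apply the steps given by the arguments $\alpha^x$ along the path from $y$ to the root. They send $b$, but not $a$, to $\infty$. This gives (Sep).

**Feasibility is equivalent to the existence of a falsifying repair.** Let $\nu$ witness feasibility, and choose a witnessing fact in each block. Suppose that $q_x$ matches at $c$ in this repair, where $x$ is an $R$-node. By induction on $|x|$, the node $x$ qualifies for the argument of the chosen fact. So $x$ is not the root, and $\nu(c,R)\geq|x|$. Hence the repair falsifies $q$.

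Conversely, let a repair $\mathbf r$ falsify $q$. Let $\nu(c,R)$ be the largest size of an $R$-node whose subtree matches at $c$ in $\mathbf r$, or $0$ if there is none. Take $f=R(\underline c,\vec d)\in\mathbf r$. If no node qualifies for $\nu(f)$, then $\Phi_R(\nu(f))=0$. Otherwise, let $x$ be a largest qualifying node. It suffices to show that $q_x$ matches at $c$. For this, let $y=x_i$ be an $S$-node. We show that $q_y$ matches at $d_i$.

Some $S$-node $z$ with $|z|\geq|y|$ has a subtree that matches at $d_i$, and $z$ is not the root. Homomorphisms between rooted tree queries preserve the positions of children, and so they are injective on atoms. If $q$ maps to $q[z\leftarrow y]$, then counting atoms shows that the map is an isomorphism and that $q_y\cong q_z$. Thus, in either case of $\mathsf C_2$, there is a homomorphism $\eta$ from $q$ to $q[y\leftarrow z]$.

Both $q\setminus q_y$ and $q_z$ have fewer atoms than $q$. The image of $\eta$ is connected, so it contains the atoms at both $x$ and $y$. Let $\eta(u)=y$, and let $u'$ be the parent node of $u$. Then $\eta(u')=x$, and $u$ is the $i$-th child of $u'$. Since $q_u$ maps to $q_z$ root to root, it matches at $d_i$. If $\eta$ fixes the root, then $u=y$ and we are done.

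Otherwise, the root atom is outside the image, and $x$ is not the root. The map $\eta$ embeds $q\setminus q_{u'}$ into $q\setminus q_x$ and misses the root atom, so $|u'|>|x|$. But $u'$ qualifies for $\nu(f)$. Indeed, $|u|\leq|z|\leq\nu(d_i,S)$, and the subtrees at the other children of $u'$ embed into the corresponding subtrees of $x$. This contradicts the choice of $x$.

**The tests take polynomial time.** There are polynomially many intervals and coordinates. It suffices to decide whether $(R,a,b)$ has a rule with one or two prescribed coordinates and prescribed inputs at them.

Such a rule must meet the upper bound $\Phi_R(\alpha)\leq a$ and at most three lower bounds: $\Phi_R(\alpha)\geq a$, and $\Phi_R(\alpha[e\leftarrow b_e])\geq b$ for each prescribed $e$. Every nonzero lower bound is witnessed by one qualifying node. Try all choices of these at most three nodes. Give each unprescribed coordinate the least value that the chosen nodes require, and check all the bounds.

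If a rule exists, then its witnesses produce an argument below the argument of that rule. This argument still meets the lower bounds, and it meets the upper bound by monotonicity. We can therefore compute the interval graph in polynomial time, and then test for cycles and forks by reachability. ∎
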